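\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem*{cor*}{Corollary}

\begin{document}

\title{A Short Hardness Proof for Charge Scheduling with Multiple Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Electric vehicles that share a limited power supply cannot always all be charged in time. Deciding which requests to serve, and when, is the \emph{charge scheduling problem}. De Weerdt, Albert, and Conitzer proved that with polynomially many periods this problem is strongly NP-hard, even with three deadlines per agent, constant demand, and unbounded charging speed. We give a simpler proof, which rests on a single chain of two inequalities. With a supply of two units per period instead of one, the same argument gives the result for two deadlines per agent.
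\end{abstract}

\section{Introduction}

The owner of an electric vehicle may want a small reserve in the battery by the evening and a full charge by the morning. A provider with limited capacity has to weigh many such requests against each other, so it matters whether allowing several deadlines per owner makes optimal schedules harder to find.

\citet{weerdt2017} showed that it does. With polynomially many periods, constant demand, and unbounded charging speed, a dynamic program solves the single-deadline problem in polynomial time, while three deadlines per agent make it strongly NP-hard. The latter result, their Theorem~4, accounts for all strongly NP-hard multiple-deadline variants in their classification.\footnote{A conference version appeared as \citet{weerdt2018}. Theorem numbers and comparisons here refer to the 2017 version.}

This paper gives a simpler proof of that theorem. We choose the values so that they can be paid out in instalments, one per period, with no agent ever paid more than the charge it holds at that moment. A schedule meets the resulting upper bound only if payment equals charge throughout, and an exact cover can be read off from this equality.

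We first recall the model and relate our argument to earlier reductions. We then prove the theorem, and afterwards reuse the argument to lower the number of deadlines to two.

\section{The Charge Scheduling Problem}

There are $n$ agents and a set of periods $T=\{1,\ldots,N\}$. Period $t$ has a supply $m_t$, which cannot be carried over. A \emph{schedule} gives each agent $i$ a real amount $a_i(t)\geq 0$ in each period $t$, subject to
\[
\sum_i a_i(t)\leq m_t \quad\text{for all } t\in T.
\]
The charge that $i$ holds at the end of period $t$ is $\bar a_i(t)=a_i(1)+\cdots+a_i(t)$, with $\bar a_i(0)=0$.

Each agent has one or more triples $(v,d,w)$, consisting of a value, a deadline, and a demand. Such a triple of agent $i$ is \emph{met} if $\bar a_i(d)\geq w$. The \emph{welfare} of a schedule is the total value of all met triples, and the goal is to maximize it.

The variants relevant here are the following.
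\begin{itemize}
\item The \emph{charging speed} is \emph{unbounded} if there are no further constraints. It is \emph{fixed} if $a_i(t)\leq s_i$ is required for given limits $s_i$, and it has \emph{gaps} if $a_i(t)=0$ may be required for given pairs $(i,t)$.
\item The number of \emph{periods} is \emph{polynomially bounded} if $N$ is at most a fixed polynomial in $n$.
\item The \emph{demand} is \emph{constant} if all demands are at most a fixed constant, \emph{polynomial} if they are at most a fixed polynomial in $n$ and $N$, and \emph{unbounded} if no such restriction is made.
\end{itemize}
A variant is \emph{strongly} NP-hard if deciding whether a given welfare can be reached is NP-hard even when all numbers are polynomially bounded integers.

\section{Relation to Known Reductions}

The closest earlier work is the original proof by \citet{weerdt2017}. It starts from \emph{exact cover by 3-sets}: given a set $X$ of $3q$ elements and a family $C$ of 3-element subsets of $X$, do some $q$ members of $C$ cover $X$? This problem is NP-complete \citep[problem SP2]{garey1979}, and that is the only result our main proof uses.

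From their reduction we keep the layout: one period with unit supply per element, and one agent per set, with the elements of the set as deadlines. The values and the analysis are different. They give the $k$th deadline $x_k$ of an agent the value $3q-x_k+k$. A lemma then attributes each unit of supply to a deadline and optimizes the two parts of this value separately. The part $3q-x_k$ is handled by a just-in-time argument, and the bonus $k$ by counting how many units can serve a third deadline and how many a second or third. The two bounds are then summed and their equality cases combined. Our proof needs no bonus and no attribution of units to deadlines, so this lemma disappears. It also applies directly to schedules that split a unit among several agents.

Our value for a triple is its demand multiplied by the length of an interval. This device is known from \emph{unsplittable flow on a path}, where tasks occupy fixed intervals under a capacity constraint. \citet{bonsma2014} use profits of this kind to prove strong NP-hardness with demands in $\{1,2,3\}$. \citet{ganian2024} set profit equal to demand times length, with a target that corresponds to exhausting all capacity. We borrow the idea, but use none of their results.

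\section{Complexity with Multiple Deadlines}

We begin with Theorem~4 of \citet{weerdt2017}.

\begin{thm}\label{thm:three}
Charge scheduling with polynomially bounded periods and unbounded charging speed is strongly NP-hard, even if every agent has three deadlines, all demands are at most $3$, and the supply is $1$ in every period.
\end{thm}

\begin{proof}
Take an instance $(X,C)$ of exact cover by 3-sets with $X=\{1,\ldots,N\}$ and $N=3q$. We may assume $|C|\geq q$. Let $T=X$ and $m_t=1$ for all $t$. Each set $c=\{x,y,z\}\in C$, with $x<y<z$, becomes an agent with the value-deadline-demand triples
\[
\bigl(y-x,\;x,\;1\bigr),\qquad \bigl(2(z-y),\;y,\;2\bigr),\qquad \bigl(3(N+1-z),\;z,\;3\bigr).
\]

Given a schedule, pay out the value of each met triple in instalments: $1$ in every period of $[x,y)$ for the first triple, $2$ in every period of $[y,z)$ for the second, and $3$ in every period of $[z,N]$ for the third. Let $p_c(t)$ be the payment to $c$ in period $t$, with $p_c(0)=0$. An agent that is paid $k$ has already met a demand of $k$, so $p_c(t)\leq\bar a_c(t)$. Only $t$ units are supplied up to period $t$, and therefore
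\begin{equation}\label{eq:bound}
\text{welfare}\;=\;\sum_{t=1}^N\sum_{c}p_c(t)\;\leq\;\sum_{t=1}^N\sum_{c}\bar a_c(t)\;\leq\;\sum_{t=1}^N t .
\end{equation}
We claim that this bound can be attained if and only if there is an exact cover.
\begin{enumerate}
\item Given an exact cover, give the unit of period $t$ to the set in the cover that contains $t$. Then $p_c=\bar a_c$ for every $c$ and all supply is used, so the bound is attained.
\item If the bound is attained, then $p_c(t)=\bar a_c(t)$ and $\sum_c\bar a_c(t)=t$ throughout. An agent that receives any charge thus ends with $\bar a_c(N)=p_c(N)=3$ units, so exactly $q$ agents are charged. In every period $t$ the charge $\bar a_c$ of one of them rises. But $\bar a_c=p_c$ changes only at the elements of $c$, so $t\in c$. Hence these $q$ sets cover $X$.
\end{enumerate}
The construction takes polynomial time, $N\leq 3n$, and all numbers, including the target welfare, are integers bounded by $N^2$. Strong NP-hardness follows.
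\end{proof}

The remaining hard multiple-deadline variants follow by inclusion, as they do in the original paper.

\begin{cor*}
With polynomially bounded periods and three deadlines per agent, charge scheduling is strongly NP-hard for each of the three models of charging speed and each of the three models of demand.
\end{cor*}

\begin{proof}
The instances above belong to all three demand models. Their schedules do not change if we set every speed limit $s_i$ equal to the supply per period, or if we specify an empty set of gaps.
\end{proof}

\subsection{Two Deadlines}

Theorem~\ref{thm:three} does not cover agents with only two deadlines. For these we apply the same argument to \emph{partition into 3-vertex paths}: given a graph, can its vertices be covered by vertex-disjoint paths (not necessarily induced) of three vertices each? This problem is NP-complete \citep{kirkpatrick1983}.

\begin{thm}\label{thm:two}
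Charge scheduling with polynomially bounded periods and unbounded charging speed is strongly NP-hard, even if every agent has two deadlines, all demands are at most $3$, and the supply is $2$ in every period.
\end{thm}

\begin{proof}
Take a simple graph on $T=\{1,\ldots,N\}$, which we may assume has no isolated vertices, and let $m_t=2$ for all $t$. For each edge $\{x,y\}$ with $x<y$ and each $w\in\{1,2\}$, create an agent with the triples
\[
\bigl(w(y-x),\;x,\;w\bigr),\qquad \bigl(3(N+1-y),\;y,\;3\bigr).
\]
Call this agent \emph{served} if it receives $w$ units in period $x$, $3-w$ units in period $y$, and nothing else.

Pay a met first triple as $w$ in every period of $[x,y)$, and a met second triple as $3$ in every period of $[y,N]$. The payments again satisfy $p_i(t)\leq\bar a_i(t)$. As in~\eqref{eq:bound}, the welfare is at most $\sum_{t=1}^N 2t$, with equality if and only if all supply is used and $p_i=\bar a_i$ for every agent $i$.

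The condition $p_i=\bar a_i$ holds if $i$ is served or receives nothing. Conversely, it implies that $i$ is charged only in periods $x$ and $y$, receives $0$ or $w$ in period $x$, and receives $0$ or $3$ in total. Period $y$ alone cannot supply $3$ units, so $i$ is served or receives nothing.

Now view each agent as an arc, from the period in which it takes one unit when served to the period in which it takes two. The two agents of an edge are its two orientations. So the bound can be attained if and only if some set of these arcs satisfies
\[
\operatorname{outdegree}(t)+2\operatorname{indegree}(t)=2\quad\text{for all } t\in T.
\]
This says that every vertex has either two outgoing arcs and no incoming arc, or one incoming arc and no outgoing arc. Such sets of arcs are exactly the partitions into 3-vertex paths, with each path directed away from its middle vertex.

The construction takes polynomial time, $N\leq n$, and all numbers are integers bounded by $N(N+1)$. Strong NP-hardness follows.
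\end{proof}

The corollary above, with the same proof, therefore also holds for two deadlines per agent.

\section{Discussion and Future Work}

With unbounded charging speed and polynomially bounded integer demands, the single-deadline problem is in P \citep[Theorem~2]{weerdt2017}. Theorem~\ref{thm:two} shows that, over polynomially many periods, a second deadline already ends this tractability unless $\mathrm{P}=\mathrm{NP}$.

Two questions are not addressed by our reductions. First, the values grow linearly with the number of periods, so the proofs say nothing about instances in which both values and demands are bounded by a constant. Second, the argument only detects whether an upper bound is met exactly. It does not rule out efficiently finding schedules within a small fraction of the optimal welfare, which may be all that a provider needs.

\end{document}
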